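\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\conp}{\textsf{coNP}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\vphi}{\varphi}

\title{A Simpler Proof of the Complexity of Preference Inference\\ Based on Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical preference model, criteria are grouped into disjoint levels of decreasing importance, the costs within each level are combined, and alternatives are compared lexicographically on the combined costs. Wilson, George and O'Sullivan determined the complexity of deciding whether one comparison of alternatives follows from others. The problem is \conp-complete when levels hold at most $t$ criteria, for each $t\ge 2$ and even for non-strict comparisons. It is polynomial when the levels are single criteria or classes of a given equivalence relation. We give a simpler proof of this theorem under its original assumptions on the combining operation: associative, commutative, monotonic, with identity $0$, and computable in linear time. Hardness follows from a single reduction from DNF tautology, which depends neither on $t$ nor on the operation, and which also covers levels of unbounded size. The polynomial cases follow from a known elimination argument.
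\end{abstract}

\section{Introduction}

A system that advises a user typically knows only a few of that user's preferences. It can extend this knowledge by assuming that the user's ordering comes from some class of models, and accepting each comparison that holds in all the models that fit the data. The usefulness of such inference depends on how hard it is to compute. This paper concerns hierarchical models, which are abstracted from Hierarchical Constraint Logic Programming (HCLP) \cite{WB93} and which generalise lexicographic orders by letting several criteria share a level of importance.

Wilson, George and O'Sullivan \cite{WGO15,WGO17} showed that inference is polynomial if each level holds one criterion, and \conp-complete if a level may hold up to $t$ criteria, for any $t\ge2$. The hardness proof in \cite{WGO15} encodes 3-SAT with three families of statements, each analysed in its own lemma. Its key step is to stop the criteria for two opposite literals from both being used. For this it ties them to $t-1$ auxiliary criteria, so that using both would overfill a level. George and Ozaki \cite[Theorem~11]{GO25} later gave a concise reduction from Subset Sum for a variant of the models, and noted that it applies to HCLP models too. That reduction needs costs to be combined by addition, and levels to be of unbounded size. It gives no hardness for a fixed $t$, since its instances are then decided by trying all sets of at most $t-1$ numbers. For the polynomial case, greedy algorithms appear in \cite{W14,WGO15,WG17}, and earlier, for ranking constraints in Optimality Theory, in \cite{TS98,E00}.

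Here we prove the whole theorem of \cite{WGO15} more simply. The new part is the hardness proof, where it turns out that opposite literals need not exclude each other at all. We encode a formula in disjunctive normal form by a query $\alpha\le\beta$ and one input statement $\alpha_T\le\beta$ for each term $T$. Every model of the inputs selects a truth assignment, and if this assignment satisfies $T$ then $\alpha$ is at least as good as $\alpha_T$. So for a tautology the query follows by transitivity. The argument never looks at the size of a level, and one construction serves for all $t\ge2$. We keep two devices from \cite{WGO15}: a distinguished criterion $c^*$, and the statements that tie a variable to its two literals, which are the case $t=2$ of the first family used there.

Section~\ref{sec:logic} recalls the logic and states the theorem. Section~\ref{sec:hard} proves \conp-completeness, and Section~\ref{sec:easy} treats the polynomial cases. Section~\ref{sec:disc} compares the proof with the original one.

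\section{Hierarchical Models and Preference Deduction}
\label{sec:logic}

The definitions in this section are those of \cite{WGO15}.

\paragraph{HCLP structures:}
Fix an operation $\oplus$ on the non-negative rationals that is associative, commutative and monotonic ($x\le z$ implies $x\oplus y\le z\oplus y$), has identity $0$, and is computable in linear time. Addition and $\max$ are examples. An \emph{HCLP structure} consists of $\oplus$, a finite set $\calA$ of \emph{alternatives}, and a finite set $\calC$ of \emph{evaluations} (the criteria), which are functions from $\calA$ to the non-negative rationals. The \emph{cost} of $\alpha\in\calA$ on a set $C\subseteq\calC$ is $C(\alpha)=\bigoplus_{c\in C}c(\alpha)$. It can be computed in polynomial time.\footnote{Combine the $m$ values in pairs, in $\lceil\log_2 m\rceil$ rounds. Each round multiplies their total length by at most a constant, so all lengths remain polynomial.}

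\paragraph{HCLP models:}
A \emph{model} is a possibly empty sequence $H=(C_1,\dots,C_k)$ of disjoint non-empty subsets of $\calC$, called its \emph{levels}. The levels need not cover $\calC$. The \emph{cost vector} of $\alpha$ is
\[
H(\alpha)=(C_1(\alpha),\dots,C_k(\alpha)).
\]
We compare cost vectors in the lexicographic order, which is a total order. We write $\calC(t)$ for the set of models whose levels have at most $t$ elements. For an equivalence relation $\equiv$ on $\calC$, we write $\calC(\equiv)$ for the set of models whose levels are equivalence classes.

\paragraph{Preference statements:}
A \emph{non-strict} statement has the form $\alpha\le\beta$ and a \emph{strict} one has the form $\alpha<\beta$, with $\alpha,\beta\in\calA$. A model $H$ \emph{satisfies} the first if $H(\alpha)\le H(\beta)$, and the second if $H(\alpha)<H(\beta)$. The statements $\alpha\le\beta$ and $\beta<\alpha$ are \emph{negations} of each other, and each model satisfies exactly one of them.

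\paragraph{Deduction and consistency:}
Let $\calM$ be a set of models, $\Gamma$ a set of statements and $\vphi$ a statement. We call $\Gamma$ \emph{$\calM$-consistent} if some model in $\calM$ satisfies all of it. We write $\Gamma\models_\calM\vphi$ if every such model satisfies $\vphi$, or equivalently, if $\Gamma\cup\{\neg\vphi\}$ is not $\calM$-consistent. The problem \textsc{HCLP-Deduction} for $\calM$ is to decide whether $\Gamma\models_\calM\vphi$, given $\Gamma$, $\vphi$ and the table of values $c(\alpha)$.

\medskip
The following is Theorem~1 of \cite{WGO15}, with the case of unbounded levels added.

\begin{theorem}
\label{th:main}
Let $\oplus$ be any operation as above.
\begin{itemize}
\item[(a)] \textsc{HCLP-Deduction} is \conp-complete for $\calC(t)$, for every $t\ge2$, and for the set of all models. This holds even if $\Gamma$ and $\vphi$ are non-strict and every evaluation takes values in $\{0,1\}$.
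\item[(b)] \textsc{HCLP-Deduction} is polynomial for $\calC(1)$, and for $\calC(\equiv)$ for any equivalence relation $\equiv$ on $\calC$.
\end{itemize}
\end{theorem}

\section{Proving \conp-completeness for All $t\ge2$ at Once}
\label{sec:hard}

The problem is in \conp, since a model that satisfies $\Gamma\cup\{\neg\vphi\}$ has polynomial size and can be checked in polynomial time.

For hardness we reduce from the problem of deciding whether a formula in disjunctive normal form is a tautology. This is the complement of CNF satisfiability up to De Morgan's laws, and so is \conp-complete \cite{C71}. Let $F$ be such a formula over the variables $P=\{p_1,\dots,p_r\}$. After discarding terms that contain two opposite literals, we can view each term $T$ as a partial function from $P$ to $\{0,1\}$. An assignment $f:P\to\{0,1\}$ satisfies $T$ when it extends $T$.

\paragraph{Evaluations and alternatives:}
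Let $\calC$ consist of a symbol $c^*$ and three symbols $p,p^0,p^1$ for each $p\in P$. Each alternative is a set $\gamma$ of these symbols, and a symbol $c$ acts as the evaluation with $c(\gamma)=1$ if $c\in\gamma$ and $c(\gamma)=0$ otherwise. The cost of $\gamma$ on a level $C$ is thus the $\oplus$-combination of $|C\cap\gamma|$ ones. As $x=0\oplus x\le1\oplus x$, we have:
\begin{quote}
$(*)$\quad The cost $C(\gamma)$ is a non-decreasing function of $|C\cap\gamma|$, equal to $0$ at $0$ and to $1$ at $1$.
\end{quote}

\paragraph{The construction of $\Gamma$:}
Put $\beta=P$ and $\alpha=P\cup\{c^*\}$. For a term $T$, obtain $\alpha_T$ from $\alpha$ by replacing each variable $p$ of $T$ with $p^{T(p)}$. The query is $\alpha\le\beta$, and $\Gamma$ consists of the statements
\begin{align}
&\{p\}\le\{p^0,p^1\}\quad\text{and}\quad\{p^0,p^1\}\le\{p\} &&\text{for each }p\in P,\label{eq:var}\\
&\alpha_T\le\beta &&\text{for each term $T$ of $F$.}\label{eq:term}
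\end{align}
Let $\calA$ consist of the sets named here and all singletons; the latter ensure that different symbols are different functions. The instance can be built in polynomial time.\footnote{In \cite{WGO15} it is assumed that $t\le|\calC|$. This can be arranged by adding unused variables to $P$.}

\begin{proposition}
\label{pr:reduction}
\leavevmode
\begin{itemize}
\item[(i)] If $F$ is a tautology, then every model that satisfies $\Gamma$ satisfies $\alpha\le\beta$.
\item[(ii)] If $F$ is not a tautology, then some model in $\calC(2)$ satisfies $\Gamma$ and $\beta<\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $H$ satisfy $\Gamma$. By \eqref{eq:var}, the alternatives $\{p\}$ and $\{p^0,p^1\}$ have the same cost on every level, so a level that contains $p$ also contains $p^0$ or $p^1$. Each $p$ lies in at most one level. We can therefore choose an assignment $f$ such that $p^{f(p)}$ lies in the level of $p$ whenever $p$ appears in $H$.

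Since $F$ is a tautology, $f$ extends some term $T$. Then $\alpha_T$ arises from $\alpha$ by replacing some symbols $p$ with $p^{f(p)}$, so every level contains at least as many elements of $\alpha_T$ as of $\alpha$. By $(*)$ and \eqref{eq:term},
\[
H(\alpha)\le H(\alpha_T)\le H(\beta).
\]

(ii) Let $f$ be an assignment that extends no term, and take
\[
H=\bigl(\{p_1,p_1^{f(p_1)}\},\ \dots,\ \{p_r,p_r^{f(p_r)}\},\ \{c^*\}\bigr).
\]
Both $\{p\}$ and $\{p^0,p^1\}$ cost $1$ on the level of $p$ and $0$ elsewhere, so \eqref{eq:var} holds. Also
\[
H(\beta)=(1,\dots,1,0)<(1,\dots,1,1)=H(\alpha).
\]
Finally, $\alpha_T$ contains just one of $p,p^0,p^1$ for each $p$, so it costs at most $1$ on each of the first $r$ levels. It costs $0$ on the level of a variable at which $T$ and $f$ disagree, and there is such a variable. Hence $H(\alpha_T)<H(\beta)$, and \eqref{eq:term} holds.
\end{proof}

So, for every set of models $\calM\supseteq\calC(2)$, we have $\Gamma\models_\calM\alpha\le\beta$ if and only if $F$ is a tautology. This proves Theorem~\ref{th:main}(a).

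\subsubsection*{Example}
For $F=(p\wedge q)\vee\neg p$, the statements \eqref{eq:term} are $\{p^1,q^1,c^*\}\le\{p,q\}$ and $\{p^0,q,c^*\}\le\{p,q\}$. The falsifying assignment $p=1$, $q=0$ gives the model $(\{p,p^1\},\{q,q^0\},\{c^*\})$. The two left-hand sides have cost vectors $(1,0,1)$ and $(0,1,1)$. Both are below $H(\beta)=(1,1,0)$, while $H(\alpha)=(1,1,1)$ is above it. Adding the term $\neg q$ turns $F$ into a tautology. The new alternative $\{p,q^0,c^*\}$ has the same cost vector as $\alpha$, so this model no longer satisfies $\Gamma$.

\section{Models with Singleton Levels}
\label{sec:easy}

A model in $\calC(1)$ is a sequence of distinct evaluations. Since deduction reduces to consistency, it suffices to decide whether such a sequence satisfies a given set $\Gamma$, which may now contain strict statements. An evaluation $c$ \emph{supports} a statement $\alpha\le\beta$ or $\alpha<\beta$ if $c(\alpha)<c(\beta)$, and \emph{opposes} it if $c(\alpha)>c(\beta)$.

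We use the greedy algorithm of \cite{WGO15}, written as an elimination procedure. In this form it is essentially the Recursive Constraint Demotion of Tesar and Smolensky \cite{TS98}. The proof is Eisner's argument for that procedure \cite[Section~3.2]{E00}, adapted to strict statements and unused evaluations.

\subsubsection*{The Algorithm}
\begin{quote}
\textbf{while} some $c\in\calC$ opposes no statement of $\Gamma$ \textbf{do}\\
\hspace*{1.5em}remove $c$ from $\calC$, and remove from $\Gamma$ the statements that $c$ supports\\
\textbf{accept} if $\Gamma$ contains no strict statement, and \textbf{reject} otherwise
\end{quote}
There are at most $|\calC|$ iterations, each needing $O(|\Gamma|\,|\calC|)$ comparisons, so the running time is polynomial.

\begin{proposition}
\label{pr:algorithm}
The algorithm accepts if and only if $\Gamma$ is $\calC(1)$-consistent.
\end{proposition}

\begin{proof}
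We first show that an iteration does not change the answer. Suppose that it removes $c$ and leaves $\Gamma'\subseteq\Gamma$. Then $c$ neither supports nor opposes any statement of $\Gamma'$, so inserting $c$ into a sequence, or deleting it, does not affect whether $\Gamma'$ is satisfied. Thus a sequence satisfying $\Gamma$ yields one over $\calC-\{c\}$ satisfying $\Gamma'$. Conversely, given a sequence over $\calC-\{c\}$ that satisfies $\Gamma'$, put $c$ in front of it. The result satisfies $\Gamma'$, and it satisfies $\Gamma-\Gamma'$ because its first element supports those statements.

When the loop ends, every remaining evaluation opposes a remaining statement, and so cannot begin a satisfying sequence. The only candidate is the empty sequence, which satisfies the remaining statements exactly when none of them is strict.
\end{proof}

For $\calC(\equiv)$, follow \cite{WGO15} and replace each equivalence class $E$ by the single evaluation $\alpha\mapsto E(\alpha)$. This takes polynomial time. A sequence of classes has the same cost vectors as the corresponding sequence of new evaluations, so Proposition~\ref{pr:algorithm} applies. (If two classes give the same function, one copy suffices, as a repeated evaluation never decides a comparison.) This proves Theorem~\ref{th:main}(b).

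\section{Discussion and Conclusions}
\label{sec:disc}

For a formula with $r$ variables and $s$ clauses, the reduction in \cite{WGO15} uses $(t+1)r+1$ evaluations and $(2t-1)r+s$ statements. With $s$ terms, ours uses $3r+1$ evaluations and at most $2r+s$ statements, whatever the value of $t$.

The larger saving is in what has to be proved. The original argument classifies the ways in which the $t+1$ evaluations belonging to a variable can occur in a model, and deduces that exactly one literal is present. Proposition~\ref{pr:reduction} needs only that a variable is accompanied by at least one of its literals. If both are there, either choice of $f(p)$ works, because a further literal in a level can only raise the cost of $\alpha_T$, and leaves the costs of $\alpha$ and $\beta$ unchanged. This removes the padding by $t-1$ evaluations, the counting of level sizes, and the family of statements that forces a literal to appear. The only fact about $\oplus$ that the reduction uses is $(*)$.

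The dependence of the original reduction on $t$ is real. Take $\oplus=\max$ and allow levels of size $t+1$. One can then put all the evaluations belonging to each variable in one level, and $c^*$ last. This model satisfies the input statements of \cite{WGO15} and refutes the query there, for every formula. In contrast, Proposition~\ref{pr:reduction} shows that, for each admissible $\oplus$, it is \np-hard even to tell instances that have a countermodel in $\calC(2)$ from those that have no countermodel at all.

For the polynomial cases, Proposition~\ref{pr:algorithm} takes the place of the theory of inconsistency bases in \cite{WGO15}. That theory gives further information about the structure of the inference, but the complexity theorem does not need it.

\end{document}
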